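# A Short Analysis of Multi-Source Network Tomography under Persistent Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—Network tomography infers the internal structure of a network from measurements between its end hosts. Krishnamurthy and Singh showed that their RISING algorithm identifies the internal nodes of a balanced tree, down to logarithmic resolution, even when a random constant fraction of the pairwise distances is permanently and arbitrarily corrupted. We give a simpler, self-contained proof of this theorem for the same algorithm. One estimate on the number of uncorrupted tests replaces the separate probabilistic analyses of sampling, clustering and voting, and the rest of the argument is deterministic. The proof also tolerates a higher corruption rate than the original.**

## I. Introduction

Latencies and hop counts between end hosts are often close to path lengths in a tree. Some measurements, however, are missing or grossly wrong, and repeating a probe does not repair them. Krishnamurthy and Singh [1] call this *persistent noise*. Their main algorithm, RISING, samples a few hosts, clusters the sample, assigns the other hosts by voting, and recurses. Their main result [1, Theorem 3] says that, with high probability, every step finds a true internal node.

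The original proof follows the three phases separately. It bounds the balance factor of the sampled tree, then uses that factor in further tail bounds for similarities within subtrees, similarities across subtrees, correct votes and abstentions.

Our proof starts from the observation that every decision of the algorithm rests on the same inequality. Suppose that $n$ tests each draw a random leaf from a set $U$ and read at most six measurements, each uncorrupted with probability at least $q$. Let $N(W)$ count the uncorrupted tests whose leaf lies in $W$. Up to a small error, $N(W)\ge q^6n|W|/|U|$. So if $q^6(1+\beta)>1$, then

$$|W|+|W'|\ge(1+\beta)|U|\quad\Longrightarrow\quad N(W)+N(W')>n. \tag{1}$$

For one choice of $W$ and $W'$, the conclusion says that two similarities are correctly ordered. For another, it says that a vote is won.

This paper makes three contributions:

1) We prove the theorem from one tail bound, itself derived from Markov's inequality. No sampled tree or sampled balance factor appears.
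2) We obtain a smaller threshold for $q^6$. On perfectly balanced binary trees it is $2/3$, where the analysis in [1] gives $7/8$.
3) We settle two points that the original proof passes over: tests reuse measurements, and the node found by the first call need not be the root with respect to which the tree is balanced.

Section II reviews earlier work and Section III fixes the model. Section IV states the algorithm and the theorem, Section V proves it, and Section VI concludes.

## II. Related Work

The algorithm and the theorem are due to Krishnamurthy and Singh [1], and we know of no proof along lines other than theirs. We keep their worst-case accounting, in which every corrupted test works against the algorithm, but use none of their lemmas. Earlier, Eriksson et al. [2] combined top-down splitting with voting to recover binary hierarchies from persistently corrupted similarities. Their procedure is different and takes a threshold as input. Anand et al. [3] recently studied the same kind of corruption in general metrics, with the goal of approximating a minimum spanning tree.

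Our tools are known. Differences of distances are used to group the nodes of latent trees by Choi et al. [4]. Our treatment of single linkage adapts the strict separation argument of Balcan, Blum and Vempala [5]; compare the tight clustering condition in [2]. Proving concentration by inspecting a few randomly chosen trials is an idea we take from Impagliazzo and Kabanets [6]. Rooting a tree at a centroid is classical. What is new here is the reduction of all phases of RISING to (1).

## III. Background and Problem Formulation

Let $\mathcal T$ be a tree with positive edge weights, leaf set $\mathcal X$ of size $p\ge3$, and path metric $d_{\mathcal T}$. Every internal node has degree between $3$ and $l$.

Deleting an internal node $v$ partitions the leaves into the **branches** at $v$. A **bundle** is a union of branches at one node, so there are at most $2^lp$ bundles. A **split** is a partition of $\mathcal X$ into three nonempty bundles at the same node. It identifies that node, which is the meeting point of any three leaves taken from the three groups.

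**Definition 1** (Balance Factor). *The tree has balance factor at most $\eta$ if there is an internal node $\rho$ such that, at every internal node, the sizes of the branches leading away from $\rho$ are within a factor $\eta$ of one another.*

**Definition 2** (Persistent Noise). *Each unordered pair of distinct leaves is independently uncorrupted with probability at least $q$. The measurement $d(x,y)$ equals $d_{\mathcal T}(x,y)$ on uncorrupted pairs and is chosen by an adversary on the others. Repeated requests return the same value. The values $d(x,x)=0$ count as uncorrupted.*

For distinct leaves $x,y$, put
$$f_{xy}(w)=d_{\mathcal T}(x,w)-d_{\mathcal T}(y,w),\qquad w\in\mathcal X .$$
If $w$ attaches to the $x$–$y$ path at the node $a$, then $f_{xy}(w)=d_{\mathcal T}(x,a)-d_{\mathcal T}(y,a)$, which increases strictly along the path. A level set of $f_{xy}$ therefore consists of the leaves that attach at one node. It and its complement are bundles.

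If $x$ and $y$ lie in a bundle $A$ at $v$, then $f_{xy}$ is constant outside $A$, because every path from $A$ to its complement passes through $v$.

## IV. Algorithms

We restate the partitioning steps of [1]. Their edge-length routine does not affect the partitions and is not part of the theorem. Single linkage starts from singletons and repeatedly merges the two clusters containing the most similar pair not yet together. Ties are broken arbitrarily.

**Algorithm 1** RISING

1. Draw a uniformly random $M\subseteq\mathcal X$ of size $m\le p$.
2. For distinct $x,y\in M$, let $s(x,y)$ be the largest number of leaves $w\in M$ that share one value of $d(x,w)-d(y,w)$.
3. Divide $M$ into three clusters by single linkage on $s$.
4. Assign each leaf outside $M$ by VOTE, and call SPLIT on each resulting group.

**Algorithm 2** SPLIT$(S)$, executed when $|S|\ge m$, with $Y=\mathcal X\setminus S$

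1. Draw a uniformly random $M\subseteq S$ of size $m$, and a random $Z(w)\in Y$ for each $w\in M$.
2. Let $s(x,y)$ count the $w\in M$ with $d(x,w)-d(y,w)=d(x,Z(w))-d(y,Z(w))$.
3. Divide $M$ into two clusters by single linkage on $s$.
4. Assign each leaf of $S\setminus M$ by VOTE, with $Y$ as the third cluster. Call SPLIT on the two resulting groups.

**Algorithm 3** VOTE$(x;C_1,C_2,C_3)$

1. In each of $\min_i|C_i|$ rounds, draw $x_i\in C_i$ for $i=1,2,3$. Vote for $i$ if $d(x,x_i)+d(x_j,x_k)$, where $\{i,j,k\}=\{1,2,3\}$, is strictly the smallest of the three such sums.
2. Assign $x$ to the group with the most votes.

As in the analysis in [1], each round draws its own voters, from the clusters of the sample and from $Y$. The voters and the $Z(w)$ are drawn uniformly. The pseudocode of [1] does not say whether this is done with or without replacement, and our proof covers both.

An execution **correctly identifies an internal node** if its groups, together with $Y$ in the case of SPLIT, form a split.

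**Theorem 1.** *Let $\mathcal T$ have balance factor at most $\eta$, and let $d$ follow the persistent noise model. Put*
$$C_{\eta,l}=\frac{(l-1)\eta}{1+(l-1)\eta},\qquad c_{\eta,l}=28(l+7)\big(4l(l-1)\eta\big)^3 .$$
*If $q^6>C_{\eta,l}$ and*
$$m>c_{\eta,l}\,\frac{\log p}{(q^6-C_{\eta,l})^2}, \tag{2}$$
*then with probability at least $1-1/p$, every execution of* RISING *and* SPLIT *correctly identifies an internal node.*

**Remark** Since $1/2\le C_{\eta,l}<1$ and $\log p\le\log(pm)$, this implies [1, Theorem 3]. That statement leaves both constants unspecified. We have not optimized $c_{\eta,l}$, which is larger than the prefactors in the appendix of [1]. Logarithms are natural.

**Remark** The threshold derived in that appendix is $\frac{1+(l-1)\hat\eta}{2+(l-1)\hat\eta}$, where the sampled balance factor $\hat\eta$ is bounded by $2\eta+1$. Our $C_{\eta,l}$ is smaller even if $\hat\eta$ is replaced by $\eta$.

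Lemma 1 below records what balance says about the sizes of branches, and Lemma 2 is the tail bound. Lemmas 3 and 4 deduce, deterministically, that clustering and voting succeed. A union bound finishes the proof.

## V. Analysis

Set
$$\beta=\frac1{(l-1)\eta},\qquad \alpha=\frac{\beta}{4l},\qquad \Delta=q^6-C_{\eta,l},\qquad \delta=\alpha\Delta .$$
Since $C_{\eta,l}=1/(1+\beta)$, we have $q^6(1+\beta)\ge1+\Delta$. Also $q^2(1+\beta/2)\ge\sqrt{q^4(1+\beta)}\ge1+\Delta/3$. Hence
$$q^6(1+\beta)>1+2\delta,\qquad q^2(1+\beta/2)>1+2\delta. \tag{3}$$
By (2) and $m\le p$, we have $p\ge\max\{16,4l\}$.

Root $\mathcal T$ at a *centroid*, an internal node whose branches all have at most $p/2$ leaves. One finds such a node by stepping into a branch with more than $p/2$ leaves for as long as there is one. Let $A_1,A_2,\dots$ be the branches at the root, largest first, and put $P=p-|A_1|$. Then
$$p/l\le|A_1|\le p/2\le P\le(l-1)|A_2|. \tag{4}$$
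At any other internal node, the upward branch has at least $P$ leaves.

A **clade** is the set of leaves at or below a non-root node. A **block** is a nonempty union of sibling clades with at most $P$ leaves in total. In particular, every clade is a block. A block with more than one leaf is, in a unique way, a union of two or more sibling clades, which we call its **parts**. Every nonempty union of its parts is again a block.

**Lemma 1** (Balance).

*(a) At every internal node, each branch is at least $1/\eta$ times as large as the second largest.*

*(b) Each $A_i$ has at least $\beta P$ leaves, and each part of a block $S$ has at least $\beta|S|$ leaves.*

*(c) Let $B$ be a clade with $|B|\ge|A_2|$, and let $y\in B$ and $z\notin B$. Every level set $L$ of $f_{yz}$ satisfies $|L|+|B|\le(1-\beta/2)p$.*

*Proof:* (a) One of the two largest branches at $v$, say $D$, leads away from $\rho$. By Definition 1, every branch at $v$ leading away from $\rho$ has at least $|D|/\eta$ leaves. If $v\ne\rho$, let $v'$ be its neighbor toward $\rho$. The remaining branch at $v$ contains a branch at $v'$ that leads away from both $\rho$ and $v$. By Definition 1 at $v'$, this too has at least $|D|/\eta$ leaves.

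(b) By (a) and (4), $|A_i|\ge|A_2|/\eta\ge\beta P$. This settles blocks whose parts are among the $A_i$. At a non-root node the upward branch is the largest. By (a), the other branches, of which there are at most $l-1$, are within a factor $\eta$ of one another. This settles the remaining blocks.

(c) Let $u$ be the top node of $B$, which is internal by (4), and let $v$ be its parent. The $y$–$z$ path crosses the edge $uv$.

If $L$ attaches on the side of $u$, then it lies in $B$ and misses a part of $B$. So $|L|+|B|\le(2-\beta)|B|\le(1-\beta/2)p$.

Otherwise $L$ misses $B$ and at least one more branch at $v$. Two branches at $v$ have size at least $|A_2|$: these are $A_1$ and $A_2$ if $v$ is the root, and $B$ and the upward branch if not. By (a), every branch at $v$ has at least $|A_2|/\eta\ge\beta p/2$ leaves. ∎

Similarities and votes are instances of one experiment, which we call a **poll**. Fix disjoint sets of leaves $U_1,\dots,U_h$ with $h\le3$, and a set $F$ of at most two leaves. From each $U_i$ take a uniformly random *pool* of prescribed size, possibly all of $U_i$. Then draw $n$ leaves uniformly from the pool, with or without replacement. These choices are independent across $i$ and independent of which pairs are corrupted.

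The $t$-th *test* consists of the $t$-th draw from each pool. It reads at most $r$ measurements, determined by its leaves, each joining one of those leaves to another or to a leaf of $F$. For $W\subseteq U_1$, let $N(W)$ count the tests whose draw from $U_1$ lies in $W$ and whose measurements are all uncorrupted. The poll is **faithful** if
$$N(W)\ge\Big(q^r\frac{|W|}{|U_1|}-\delta\Big)n\qquad\text{for every bundle }W\subseteq U_1. \tag{5}$$

**Lemma 2** (Sampling). *If $n$ and all pool sizes are at least $n_0$, then the poll is faithful except with probability at most $2^{l+1}p\,e^{-\delta^2n_0/28}$.*

*Proof:* Fix $W$, and put $\theta=q^r|W|/|U_1|$ and $k=\lfloor\delta n_0/14\rfloor$. We may assume $\theta>\delta$. Inspect $k$ tests with independent uniform indices, revealing in turn the leaves of each and which of its measurements are corrupted. The probability that none of them counts toward $N(W)$ is $\mathbb E[(1-N(W)/n)^k]$.

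Condition on the first $j<k$ inspections. Call a leaf *new* if it is outside $F$ and has appeared in none of them. The next index is a repeat with probability at most $k/n_0$. Given that it is not, the draw from $U_i$ repeats an inspected leaf with probability at most $j/n_0$. Otherwise, by symmetry, it is uniform on the rest of $U_i$. So for any $V\subseteq U_i$, this draw is a new leaf of $V$ with probability at least
$$\frac{|V|-j-2}{|U_i|}-\frac j{n_0}\ \ge\ \frac{|V|}{|U_i|}-\frac{2k}{n_0}.$$

Take $V=W$ for $i=1$ and $V=U_i$ otherwise. With probability at least $|W|/|U_1|-7k/n_0$, all leaves of the next test are new and the first lies in $W$. Each of its measurements then has a new endpoint and has not been revealed, so all are uncorrupted with probability at least $q^r$.

Each inspected test therefore counts with conditional probability at least $\theta-\delta/2$. By Markov's inequality,
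$$\mathbb P\Big(1-\frac{N(W)}n>1-\theta+\delta\Big)\le\Big(\frac{1-\theta+\delta/2}{1-\theta+\delta}\Big)^k\le e^{-\delta k/2}\le2e^{-\delta^2n_0/28}.$$
Summing over the at most $2^lp$ bundles proves the lemma. ∎

### A. Recovering One Split

Consider an execution on $S$, where either $S=\mathcal X$ (RISING) or $S$ is a block (SPLIT). Each pair $F=\{x,y\}\subseteq S$ defines a *similarity poll* with $U_1=S$ and one test for each $w\in M$, taken in random order. In RISING, $r=2$. In SPLIT, the test also draws $Z(w)$ from $U_2=Y$, and $r=4$. We write $N_{xy}$ for the counts of this poll.

**Lemma 3** (Clustering). *Suppose that all similarity polls of the execution are faithful. Then the clusters are the intersections of $M$ with the groups of a split, whose third group is $Y$ in the case of* SPLIT. *Each group contained in $S$ is a block and has at least $\alpha m$ sampled leaves.*

*Proof:* Since $q^r>1/2$ and $\delta\le\alpha$, (5) shows that every bundle in $S$ of size at least $4\alpha|S|=\beta|S|/l$ has at least $\alpha m$ sampled leaves. By Lemma 1(b) and (4), this covers the parts of $S$ in SPLIT, and the $A_i$ and the parts of $A_1$ in RISING. Every group in $S$ found below contains one of these sets, which gives the last claim.

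Call a set *cut* if it meets at least two clusters, and *closed* if its sampled leaves form a union of clusters. Suppose that sets $A$ and $B$ satisfy
$$s(x,x')>s(y,z)\quad\text{for all sampled }x\ne x'\text{ in }A,\ y\in B,\ z\notin B. \tag{6}$$
Then *if $A$ is cut, $B$ is closed*. Otherwise some merge would have used such a pair $y,z$ while a more similar pair $x,x'$ was still apart.

*SPLIT.* We check (6) when $A=B$ is a part of $S$. Let $A'$ be the part containing $z$. Since $f_{xx'}$ is constant outside $A$, we have $s(x,x')\ge N_{xx'}(S\setminus A)$. No leaf of $A\cup A'$ attaches to the $y$–$z$ path where $Y$ does, so $s(y,z)\le m-N_{yz}(A\cup A')$. By (5), Lemma 1(b) and (3),
$$s(x,x')-s(y,z)\ge N_{xx'}(S\setminus A)+N_{yz}(A\cup A')-m\ge\big(q^4(1+\beta)-2\delta-1\big)m>0 .$$
A cut part would thus be closed and contain both clusters. This is impossible, because every part is sampled. So no part is cut, and the clusters divide the parts of $S$ into two blocks, which form a split with $Y$.

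*RISING.* We check (6) when $A$ is a bundle and $B$ is a clade with $|B|\ge\max\{|A|,|A_2|\}$. As before, $s(x,x')\ge N_{xx'}(\mathcal X\setminus A)$. The uncorrupted tests counted by $s(y,z)$ all lie in one level set $L$ of $f_{yz}$, so $s(y,z)\le m-N_{yz}(\mathcal X\setminus L)$. By (5), Lemma 1(c) and (3),
$$s(x,x')-s(y,z)\ge N_{xx'}(\mathcal X\setminus A)+N_{yz}(\mathcal X\setminus L)-m\ge\big(q^2(1+\beta/2)-2\delta-1\big)m>0 .$$
We conclude:

$(\ast)$ If a bundle $A$ is cut, then every clade of size at least $\max\{|A|,|A_2|\}$ is closed.

Suppose first that no $A_i$ is cut. The clusters then come from a split at the root, and the two groups that avoid $A_1$ are blocks. If the third group had more than $P$ leaves, its complement would be a cut bundle smaller than $A_1$. By $(\ast)$, $A_1$ would be closed and hence equal to that group, contradicting $|A_1|\le P$. So all three groups are blocks.

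Suppose instead that some $A_i$ is cut. Then $A_1$ and $A_2$ are not both closed, since otherwise they and the remaining leaves would give the three clusters. By $(\ast)$, every cut bundle is larger than $A_2$. So the cut branch is $A_1$, and by $(\ast)$ again every cut clade is closed. Hence $A_1$ contains exactly two clusters and the block $\mathcal X\setminus A_1$ contains the third. As in SPLIT, no part of $A_1$ can be cut. The clusters therefore come from a split into blocks at the top node of $A_1$. ∎

**Remark** The first call needs this care even with no noise and $M=\mathcal X$. Suppose that a node carries perfect binary subtrees with $8t$, $t$ and $t$ leaves. Leaves in opposite halves of the large subtree have similarity $2t$ with each other, but $4t$ with every leaf outside it. So the separation of subtrees used in [1, Lemma 4.3] depends on the choice of root. The last case of our proof also occurs: if the centroid carries one perfect subtree with $4t$ leaves and nine with $t$ leaves, the clusters are the two halves of $A_1$ and everything else.

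Now fix a split $(U_1,U_2,U_3)$ and a leaf $x\in S$, numbering the groups so that $x\in U_1$. The rounds of VOTE form a *voting poll* with $F=\{x\}$ and $r=6$. Its pools are the sets $M\cap U_i$, except that the pool of $Y$ is all of $Y$.

**Lemma 4** (Voting). *If $U_1$ is a block, $x\in U_1\setminus M$, and the voting poll is faithful, then* VOTE *assigns $x$ to the first group.*

*Proof:* Let $W$ be the branch containing $x$ at the node of the split. Either $W=U_1$, or $W$ is a part of $U_1$, since a block is too small to contain an upward branch together with another branch. In both cases $|W|\ge\beta|U_1|$.

The voters lie in three different branches, and $x_2,x_3\notin W$. In an uncorrupted round with $x_1\in W$, an edge separates $x,x_1$ from $x_2,x_3$, so the vote goes to the first group. In an uncorrupted round with $x_1\notin W$, the four leaves form a star, the three sums are equal, and no vote is cast.

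The first group thus receives at least $N(W)$ votes, and the others together receive at most $n-N(U_1)$. By (5) and (3),
$$N(W)+N(U_1)-n\ge\big(q^6(1+\beta)-2\delta-1\big)n>0 ,$$
so the first group wins. ∎

### B. Recovering All Splits

*Proof of Theorem 1:* The sets that the algorithm visits depend on the noise, so we make its random choices in advance. For $S=\mathcal X$ and for every block $S$ with $|S|\ge m$, draw $M$ and, where needed, $Z$. For each such $S$, each split (having $Y$ as a group if $S\ne\mathcal X$) and each $x\in S$, draw the voters from the corresponding pools. The algorithm uses these draws whenever the corresponding situation arises. No set $S$ is visited twice, so its distribution is unchanged.

A similarity poll is indexed by one bundle and two leaves, and a voting poll by three bundles $S,U_1,U_2$ and one leaf. There are thus at most $2\cdot8^lp^4$ polls.

Apply Lemma 2 with $n_0=\alpha m$. It covers every similarity poll, because $|Y|\ge|A_1|\ge p/l\ge\alpha m$ when $S$ is a block. For a voting poll, condition on the pool sizes. The pools are then independent uniform subsets, so the lemma applies whenever all three sizes are at least $\alpha m$. The probability that any of these polls is unfaithful is at most
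$$4\cdot16^lp^5e^{-\alpha^3\Delta^2m/28}\le p^{l+6}\,p^{-(l+7)}=1/p,$$
where we used $p\ge16$, condition (2), and $c_{\eta,l}=28(l+7)/\alpha^3$.

Suppose that all of them are faithful, and consider an execution on $\mathcal X$ or on a block. By Lemma 3, its clusters come from a split whose pools all have size at least $\alpha m$. By Lemma 4, every unsampled leaf of $S$ joins its own group. The execution therefore correctly identifies an internal node, and the groups on which it recurses are blocks. The theorem follows by induction down the recursion. ∎

## VI. Conclusion

The guarantee for RISING follows from one lower bound on the number of uncorrupted tests that land in a bundle. Adding two instances of this bound orders the similarities and decides the votes. Balance enters only through Lemma 1, so the argument extends to any tree that satisfies parts (b) and (c) of that lemma for some constant $\beta>0$. We do not know whether the threshold $C_{\eta,l}$ is the best possible for this algorithm.
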